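# CAM-Based Methods See Bounding Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** CAM-based methods explain an image classifier by a saliency map computed from its last convolutional layer. Their known guarantees concern the cells of that layer, whereas users read the map as a statement about pixels. We determine how the two are related after training, for CNNs and ResNets of any depth with global average pooling, in the infinite-width kernel regime. The map redistributes the same pixel interactions as the Shapley value, by a rule that depends only on the architecture. We prove that this rule places every interaction, of any order, within the effective receptive field of its bounding box. For $L$ layers of $3\times3$ filters, the map thus leaks through a straight wall to a depth of order $\sqrt L$, and the bound is attained. Inside the box, it can fail almost completely. We exhibit a trained ReLU network that uses only two objects, while GradCAM and HiResCAM put all but an exponentially small fraction of their mass on the unused region between them.

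## 1 Introduction

Saliency maps are a standard way to audit an image classifier. A user who suspects that a model relies on the wrong part of an image computes a heatmap and looks at where the heat lies. For convolutional networks, the usual tools are class activation maps (CAM) [2] and their descendants, such as GradCAM [3] and HiResCAM [4].

Taimeskhanov, Sicre and Garreau [1] showed that this audit can mislead. They built a wall in the dense head of a network and found that GradCAM highlights pixels behind it. Their theorem concerns one convolutional layer at initialization, and they ask for a theory of ResNet-like architectures.

Such architectures end with global average pooling (GAP), and there the problem seems to disappear. GradCAM coincides with HiResCAM, and before rectification its values add up exactly to the score. But this only says which *cells* carry the score. If we append layers that shift the last feature map, the score of every image stays the same while the heatmap moves. The classifier therefore does not determine its heatmap, and any guarantee finer than the receptive field has to come from training.

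We identify the heatmap that training selects in the kernel regime. Our message is that **CAM-based methods locate the bounding box of each pixel interaction used by the network, but not the pixels themselves.** This is consistent with their success at predicting bounding boxes [2, 3]. It also exposes a way of seeing through walls that HiResCAM does not repair.

### 1.1 Related work

Draelos and Carin [4] prove that HiResCAM decomposes the score when the head is linear. Cai [5] identifies CAM with a Shapley value whose players are the cells of the feature map. Neither result locates the evidence in the input, and Zhang and Günther [6] observe empirically that cells of deep networks draw on distant pixels. To our knowledge, no earlier theorem expresses the CAM of a trained deep network through its dependence on the pixels.

We use the language of Deng et al. [7], who describe attribution methods as allocations of Taylor interactions, a refinement of Harsanyi dividends [8]. The Gaussian profile of a single pixel's influence is the effective receptive field of Luo et al. [10]. We need to control interactions of all orders at once.

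Our model is the convolutional neural tangent kernel [11–14]. Its expansion as a power series with nonnegative coefficients is studied by Geifman et al. [16], for spectral purposes. The link between compositional kernels and branching processes is developed in [17].

Our key lemma is related to a theorem of Benjamini, Häggström and Mossel [18], which bounds the fluctuations of a graph-indexed walk by those of an ordinary walk. Unimodality and log-concavity arguments on trees appear in [19, 20]. Our proof uses two classical tools, total positivity [21] and peakedness [22].

### 1.2 Organization of the paper

We describe the model in Section 2.1, give a closed-form expression for the trained map in Section 2.2, and state the localization theorem in Section 2.3. Section 3 solves a learning problem on which the map misses the evidence. We conclude in Section 4. Appendix A treats dense heads, and Appendices B–E contain the proofs.

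## 2 Mathematical description

### 2.1 A deep CNN

Images live on the torus $\Omega=(\mathbb Z/n\mathbb Z)^2$, with sup distance $|u-v|$. Each pixel (or patch) $\xi_u$ is a unit vector of $\mathbb R^{D+1}$. The last coordinate is zero on actual images and is reserved for masking.

Layer $\ell\in\{1,\dots,L\}$ has $V$ channels, filter radius $r_\ell\ge0$ and stride $s_\ell\ge1$. Put $J_0=1$ and $J_\ell=s_\ell J_{\ell-1}$, and assume that $J_L$ divides $n$. The layer has cells $\Omega_\ell=J_\ell\Omega$ and window $\Delta_\ell=J_{\ell-1}\{-r_\ell,\dots,r_\ell\}^2$. Starting from $B^0=\sqrt V\xi$, it computes

$$
A^\ell_p=\sqrt{1-\beta_\ell}\,A^{j(\ell)}_p+\sqrt{\frac{\beta_\ell}{V\,\#\Delta_\ell}}\sum_{z\in\Delta_\ell}W^\ell_zB^{\ell-1}_{p+z},\qquad B^\ell_p=\sigma_\ell(A^\ell_p).
$$

The first term is a skip connection from a layer $j(\ell)<\ell$, with $\beta_\ell\in(0,1]$ and $\beta_1=1$. The network is *plain* if all $\beta_\ell=1$, and *unstrided* if all $s_\ell=1$. Each activation is nonconstant and satisfies $\mathbb E\sigma_\ell(Z)^2=1$ and $\mathbb E\sigma_\ell'(Z)^2<\infty$ for a standard Gaussian $Z$. All weights are initialized i.i.d. $\mathcal N(0,1)$.

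The *receptive radius* $R$ and the *effective radius* $\rho$ are

$$
R=\sum_\ell J_{\ell-1}r_\ell,\qquad \rho=\Big(\sum_\ell J_{\ell-1}^2r_\ell^2\Big)^{1/2}.
$$

For unstrided $3\times3$ filters, $R=L$ and $\rho=\sqrt L$. We assume $n>4R>0$, which can be arranged by padding the images.

**Definition 1 (score and CAM).** With $N=\#\Omega_L$ and head weights $w$,

$$
C_p(\xi)=\frac{\langle w,B^L_p(\xi)\rangle}{N\sqrt V},\qquad f(\xi)=\sum_{p\in\Omega_L}C_p(\xi).
$$

The gradient of $f$ with respect to $B^L_p$ does not depend on $p$. Hence GradCAM and HiResCAM both equal $\max(C_p,0)$.

**The kernel.** Let $\kappa_\ell(y)=\mathbb E\sigma_\ell(Z)\sigma_\ell(Z')$ for standard Gaussians of correlation $y$. By Mehler's formula, $\kappa_\ell$ is a power series with nonnegative coefficients, with $\kappa_\ell(1)=1$ and $\kappa_\ell'(1)<\infty$. Write $(\mathrm{Av}_\ell F)_p$ for the average of $F$ over $p+\Delta_\ell$. For $t\in[-1,1]^\Omega$, set $K^0=\Theta^0=t$ and define on $\Omega_\ell$

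$$
\begin{aligned}
\Sigma^\ell&=(1-\beta_\ell)\Sigma^{j(\ell)}+\beta_\ell\,\mathrm{Av}_\ell K^{\ell-1},& K^\ell&=\kappa_\ell(\Sigma^\ell),\\
T^\ell&=(1-\beta_\ell)T^{j(\ell)}+\beta_\ell\,\mathrm{Av}_\ell\Theta^{\ell-1},& \Theta^\ell&=K^\ell+\kappa_\ell'(\Sigma^\ell)\,T^\ell .
\end{aligned}\tag{1}
$$

Put $\Theta=\Theta^L$ and $t(\xi,\eta,z)_u=\langle\xi_u,\eta_{u+z}\rangle$. The infinite-width tangent kernel between $C_p(\xi)$ and $C_q(\eta)$ is $N^{-2}\Theta_p(t(\xi,\eta,q-p))$ [12, 13].

**Training.** The loss sees only the scores $f(\eta^i)$ of finitely many training images. We model training by gradient descent in function space with this kernel. For smooth activations with polynomially bounded derivatives, this is the limit as $V\to\infty$ of any fixed number of SGD steps on all layers [14, Section 5]. For ReLU it is the standard model of [12].

As in [15], we subtract from each $C_p$ its initial value. Without this centring, the results of this section describe the change caused by training. A step on $\eta^i$ adds to $C_p$ a multiple of $\sum_z\Theta_p(t(\cdot,\eta^i,z))$, with the same factor for all $p$. Thus at any time

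$$
C_p(\xi)=\sum_ic_i\sum_{z\in\Omega_L}\Theta_p\big(t(\xi,\eta^i,z)\big)\tag{2}
$$

for some real numbers $c_i$. In this section we use nothing else about the data, the loss or the stopping time. The norm of $f$ in the reproducing kernel Hilbert space is given by $\|f\|_{\mathcal H}^2=N^2\sum_ic_if(\eta^i)$.

### 2.2 Closed-form expression

To measure which pixels the network uses, we fade them. For an actual image $\xi$ and $x\in[0,1]^\Omega$, let

$$
\xi^x_u=x_u\xi_u+\sqrt{1-x_u^2}\;e_{D+1}.
$$

The weights on the last input channel are never trained, so setting $x_u=0$ replaces the embedding of pixel $u$ by Gaussian noise. For $m\in\mathbb N^\Omega$ we write $x^m=\prod_ux_u^{m_u}$, and $\delta_u$ denotes the indicator of $u$.

**Definition 2 (interactions).** The interactions of $f$ at $\xi$ are the coefficients $I_m$ in the expansion $f(\xi^x)=\sum_mI_mx^m$.

They depend only on the function $f$, not on its weights. Pixel-level attribution methods share each $I_m$ among the pixels of $\operatorname{supp}m$ [7, 8]. The Shapley value for this masking, and integrated gradients [9] in the variables $x$, are

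$$
\mathrm{Sh}_u=\sum_{m:\,m_u>0}\frac{I_m}{\#\operatorname{supp}m},\qquad \mathrm{IG}_u=\sum_{m\ne0}\frac{m_u}{\|m\|_1}I_m.\tag{3}
$$

By (1), we can write $\Theta_p(t)=\sum_m\theta_p(m)t^m$ with $\theta_p(m)\ge0$. These coefficients have a finite sum $\Theta(\mathbf 1)$, which does not depend on $p$. Put $\theta(m)=\sum_p\theta_p(m)$.

**Definition 3 (allocation law).** If $\theta(m)>0$, let $\nu_m$ be the probability distribution $\nu_m(p)=\theta_p(m)/\theta(m)$ on $\Omega_L$.

**Theorem 1 (the trained map).** *For every trained network (2) and every actual image $\xi$, the expansion of Definition 2 exists, and $I_m=0$ whenever $\theta(m)=0$. Moreover,*

$$
C_p(\xi)=\sum_m\nu_m(p)\,I_m\qquad\text{and}\qquad\sum_m|I_m|\le\sqrt{\Theta(\mathbf 1)}\,\|f\|_{\mathcal H}.
$$

The proof is in Appendix C. The law $\nu_m$ depends only on the architecture. So **two training runs that learn the same function produce the same map**, and this map is a linear function of $f$.

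The law $\nu_0$, when defined, is uniform. We write $\widetilde C_p=C_p-I_0/N$ for the map with this constant level removed. The only difference between $\widetilde C$ and the methods in (3) is where each interaction is sent.

The law $\nu_m$ has a simple interpretation in a plain unstrided network. Start a particle at a uniform cell of the last layer. At layer $\ell$, each particle has a random number of children, with generating function $\kappa_\ell$, and each child takes a uniform step in $\Delta_\ell$. Weight the resulting tree by its number of vertices. Then $\nu_m$ is the law of the root, given that $m_u$ leaves end at each pixel $u$.

### 2.3 Theoretical analysis

We now ask how far $\nu_m$ can be from the pixels of $m$. If $m\neq0$ and $\theta(m)>0$, these pixels lie in one receptive field. They therefore lift to a subset of $\mathbb Z^2$ of diameter at most $2R$, and since $n>4R$ this lift is unique up to translation by $n\mathbb Z^2$. Let $\mathrm{Box}(m)$ be the smallest axis-parallel rectangle with corners in $J_L\mathbb Z^2$ that contains the lift, projected back to $\Omega$.

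Let $S$ be the sum of $L$ independent steps, the $\ell$-th uniform on $\Delta_\ell$. Its law is the effective receptive field of [10]. Our main result is the following.

**Theorem 2 (bounding-box localization).** *Let $m\ne0$ with $\theta(m)>0$, let $P\sim\nu_m$, and let $d>0$.*

*(a) If the network is unstrided, then*

$$
\mathbb P\big(\operatorname{dist}(P,\mathrm{Box}(m))\ge d\big)\le\mathbb P(|S|\ge d).
$$

*Equality holds for all $d$ if the network is plain and $m=\delta_u$.*

*(b) For arbitrary strides, with $M=\prod_\ell(2s_\ell-1)$,*

$$
\mathbb P\big(\operatorname{dist}(P,\mathrm{Box}(m))\ge d\big)\le4M\,e^{-d^2/(2\rho^2)}.
$$

The proof is in Appendix D. The bounds do not depend on the order or shape of the interaction, on the activations, or on the skip connections. In a plain unstrided network, **no interaction leaks farther from its bounding box than a single pixel does.**

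The first consequence concerns walls. Let $h(d)$ denote either bound of Theorem 2, when it applies. Let $Q\subset\Omega$ be a product of two arcs. Each arc is either the whole circle, or has endpoints in $J_L\mathbb Z$ and length at most $n/2$. A horizontal band, as in [1], is an example.

**Corollary 1 (depth of sight through a wall).** *For every trained network and every actual image,*

$$
\sum_{p:\ \operatorname{dist}(p,Q)\ge d}|\widetilde C_p|\;\le\;h(d)\sum_{m\ne0}|I_m|\;+\sum_{m:\ \operatorname{supp}m\not\subset Q}|I_m|.
$$

*If $f(\xi^x)$ does not depend on the $x_u$ with $u\notin Q$, the left-hand side is at most $h(d)\sqrt{\Theta(\mathbf 1)}\,\|f\|_{\mathcal H}$.*

For a plain unstrided ReLU network with $3\times3$ filters, $\Theta(\mathbf 1)=L+1$, and the last bound is at most $4\sqrt{L+1}\,e^{-d^2/(2L)}\|f\|_{\mathcal H}$. Heat in excess of this amount certifies that the network uses pixels outside $Q$. Reasoning with receptive fields alone gives nothing until $d>L$.

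The second consequence compares the map, which takes one forward pass, with the Shapley values of the pixels.

**Corollary 2 (transport to Shapley values).** *For a trained unstrided network and every $1$-Lipschitz function $\varphi:\Omega\to\mathbb R$,*

$$
\Big|\sum_p\varphi(p)\,\widetilde C_p-\sum_u\varphi(u)\,\mathrm{Sh}_u\Big|\le\sum_{m\ne0}|I_m|\,\big(\operatorname{diam}\operatorname{supp}m+\sqrt2\,\rho\big).
$$

*The same holds with $\mathrm{IG}$ in place of $\mathrm{Sh}$.*

The two explanations thus agree at scales larger than both $\rho$ and the range of the interactions. The next result shows that the range matters, and that the box in Theorem 2 cannot be replaced by the support.

**Proposition 1 (pairs are sent to their midpoint).** *In a plain unstrided network, let $u\ne v$ with $\theta(\delta_u+\delta_v)>0$, and let $P\sim\nu_{\delta_u+\delta_v}$. With the midpoint taken in the lift,*

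$$
\mathbb P\big(|P-\tfrac{u+v}2|\ge d\big)\le4e^{-d^2/(2\rho^2)}.
$$

The proof is in Appendix E.

**Remark.** The box cannot be replaced by the convex hull either. Take a plain unstrided $3\times3$ network with $L\ge2$, whose activations are linear except for a last ReLU. Then $\Theta_p$ is a function of $\sum_u\mathbb P(S=p-u)t_u$, with positive coefficients in all even degrees. So $\nu_m(p)\propto\prod_u\mathbb P(S=p-u)^{m_u}$ when $\|m\|_1$ is even. For $m=k\delta_{(0,0)}+\delta_{(2L,L)}$ with $k$ odd and $k\to\infty$, this law converges to the point mass at $(L,0)$. That point is at distance $L/3$ from the segment joining the two pixels.

## 3 A trained example

Proposition 1 concerns a single interaction. We now show that the whole map of a trained network can behave in the same way.

### 3.1 Model

We take the plain unstrided network with $L$ layers of $3\times3$ filters and activation $\sqrt2\max(\cdot,0)$. We train it by full-batch gradient descent on the logistic loss, for any positive number of steps and with any positive step sizes. It predicts the sign of $f$. We explain the score of the predicted class, which is $f$ or $-f$.

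### 3.2 Proposed dataset

The task is to decide whether two objects have the same sign. Fix pixels $u,v$ with $0<|u-v|\le2L$. Let $D\ge7$, and fix six orthonormal vectors of $\mathbb R^D$, denoted $e_1$, $e_2$ and $(b_\varepsilon)_{\varepsilon\in\{\pm1\}^2}$. The training image $\eta^\varepsilon$ has $\varepsilon_1e_1$ at $u$, $\varepsilon_2e_2$ at $v$, and $b_\varepsilon$ elsewhere. Its label is $\varepsilon_1\varepsilon_2$.

A test image has the same two objects and the same labelling rule. Its other pixels are arbitrary unit vectors orthogonal to the six vectors above. This idealizes backgrounds drawn independently in high dimension.

### 3.3 Results

**Theorem 3 (the map misses both objects).** *The trained network classifies every test image correctly. Its score does not depend on the test background, and every pixel other than $u$ and $v$ has Shapley value zero. Nevertheless, the GradCAM map $\mathrm{GC}$, which is also the HiResCAM map, is nonzero and satisfies, for all $d>0$,*

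$$
\sum_{p:\ |p-(u+v)/2|\ge d}\mathrm{GC}_p\;\le\;612\,e^{-d^2/(2L)}\sum_p\mathrm{GC}_p.
$$

The proof is in Appendix E. Take $|u-v|=L$. The fraction of the heat within distance $L/4$ of either object is then at most $612\,e^{-L/32}$. **As the depth grows, almost all the heat lies on pixels that the network ignores.**

The receptive fields do not force this outcome, since the cell above each object sees both. Nor is it caused by the averaging of gradients, the mechanism studied in [1, 4], because the gradients here are constant across cells. It comes from the way training distributes the score.

## 4 Conclusion

We computed the map that CAM, GradCAM and HiResCAM return on a trained wide network with global average pooling. Each pixel interaction is sent to its bounding box, up to the effective receptive field. The map is therefore a sound coarse explanation when the evidence is local. When the evidence is a relation between distant parts, it can point to the space between them.

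Our results concern the kernel regime, with normalized pixels, circular padding and masking by noise. They do not cover feature learning, max pooling or batch normalization. The main open question is whether bounding-box localization survives feature learning.

## A Other heads

Replace GAP by a dense linear head that reads a nonempty set $\Lambda\subset\Omega_L$ of cells, as in the theoretical model of [1]. With independent weights $w_p$, put

$$
\psi_{p,q}=\frac{\langle w_p,B^L_q\rangle}{\sqrt{V\,\#\Lambda}},\qquad f=\sum_{p\in\Lambda}\psi_{p,p}.
$$

Before rectification, HiResCAM at $p$ is $\psi_{p,p}$ if $p\in\Lambda$ and zero otherwise. GradCAM at $q$ is $N^{-1}\sum_{p\in\Lambda}\psi_{p,q}$. We centre each $\psi_{p,q}$ as before. Let $\bar f(\xi)=N^{-1}\sum_{z\in\Omega_L}f(\xi_{\cdot+z})$ be the average of the classifier over translations.

**Proposition 2.** *After training, unrectified HiResCAM equals $\sum_m\nu_m(\cdot\mid\Lambda)\,I_m$, where $I_m=0$ if the conditional law is undefined. If $\Lambda=\Omega_L$, unrectified GradCAM equals $\sum_m\nu_m(\cdot)\,\bar I_m$, where the $\bar I_m$ are the interactions of $\bar f$.*

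With a full dense head, HiResCAM thus obeys Corollaries 1 and 2. GradCAM obeys them for $\bar f$, a classifier that retains no trace of where $f$ looks.

*Proof.* Outputs with independent head weights have zero mutual tangent kernel. Training therefore gives $\psi_{p,q}(\xi)=\sum_ic_i\Theta_q(t(\xi,\eta^i,p-q))$ for $p\in\Lambda$.

Put $G_m=\sum_ic_i\,t(\xi,\eta^i,0)^m$. Fading multiplies each $t_u$ by $x_u$, so $\psi_{p,p}(\xi^x)=\sum_m\theta_p(m)G_mx^m$. Hence $I_m=G_m\sum_{p\in\Lambda}\theta_p(m)$, which gives the first claim.

If $\Lambda=\Omega_L$, GradCAM has the form (2) with coefficients $c_i/N$. Its values sum to $\bar f$, because $\psi_{p,p+z}(\xi)=\psi_{p,p}(\xi_{\cdot+z})$. Theorem 1 gives the second claim. ∎

## B Technical results

This appendix is one-dimensional. Let $U_\ell$ be independent and uniform on $J_{\ell-1}\{-r_\ell,\dots,r_\ell\}$, and put $Y_\ell=U_1+\dots+U_\ell$.

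Fix $a\le b$ in $J_L\mathbb Z$. Let $\mathcal G_\ell=\mathcal G_\ell[a,b]$, for $0\le\ell\le L$, be the smallest families of functions $J_\ell\mathbb Z\to[0,\infty)$ that satisfy four rules.

- **Leaves.** $\delta_u\in\mathcal G_0$ for every integer $u\in[a,b]$.
- **Products.** If $g,g'\in\mathcal G_\ell$, then $gg'\in\mathcal G_\ell$.
- **Averages.** If $g\in\mathcal G_{\ell-1}$, then the restriction of $x\mapsto\mathbb Eg(x+U_\ell)$ to $J_\ell\mathbb Z$ is in $\mathcal G_\ell$.
- **Skips.** If $g\in\mathcal G_j$ and $j<\ell$, then the restriction of $g$ to $J_\ell\mathbb Z$ is in $\mathcal G_\ell$.

All these functions have finite support. For $g\ne0$, let $X_g$ have law proportional to $g$.

**Lemma 1.** *For nonzero $g\in\mathcal G_L$ and $d>0$, both $\mathbb P(X_g\ge b+d)$ and $\mathbb P(X_g\le a-d)$ are at most $Me^{-d^2/(2\rho^2)}$. Without strides, both are at most $\mathbb P(Y_L\ge d)$.*

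*Proof.* By reflection and translation, it suffices to treat the upper tail with $b=0$. Fix a finite construction of $g$ by the rules. Let $g^*$ be the result of the same construction with every leaf $\delta_u$ replaced by $\delta_0$. Each step below is an induction along the construction.

*Step 1: moving the leaves to the wall increases the tail.* We claim that

$$
g(y)\,g^*(x)\le g(x)\,g^*(y)\qquad\text{for all }x<y.\tag{4}
$$

This holds for leaves, since $u\le0$, and it is preserved by products and restrictions.

For averages, rescale the lattice to $\mathbb Z$ and put $k(x,u)=\mathbf 1\{|x-u|\le r\}$. Let $G=\sum_uk(\cdot,u)g(u)$, and define $G^*$ likewise. Then

$$
G(x)G^*(y)-G(y)G^*(x)=\sum_{u<v}\big[k(x,u)k(y,v)-k(x,v)k(y,u)\big]\big[g(u)g^*(v)-g(v)g^*(u)\big].
$$

The second bracket is nonnegative by induction. For $x<y$, both $x-u$ and $y-v$ lie between $x-v$ and $y-u$. So $k(x,v)k(y,u)=1$ forces $k(x,u)k(y,v)=1$, and the first bracket is nonnegative too. This proves (4).

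Summing (4) over $x<d\le y$ and normalizing gives

$$
\mathbb P(X_g\ge d)\le\mathbb P(X_{g^*}\ge d).\tag{5}
$$

*Step 2: $g^*$ is bell-shaped.* By this we mean even, nonincreasing in $|x|$, and positive at $0$. Products and restrictions preserve this property. Window sums preserve it too: for $x\ge0$,

$$
G^*(x)-G^*(x+1)=g^*(x-r)-g^*(x+r+1)\ge0.
$$

Moreover, let $g_1,g_2$ be bell-shaped and let $\psi$ be a nondecreasing function of $|x|$. Chebyshev's association inequality gives

$$
\mathbb E\psi(X_{g_1g_2})=\frac{\mathbb E[\psi(X_{g_1})g_2(X_{g_1})]}{\mathbb Eg_2(X_{g_1})}\le\mathbb E\psi(X_{g_1}).\tag{6}
$$

*Step 3: the unstrided case.* We claim that at level $\ell$, $|X_{g^*}|$ is stochastically dominated by $|Y_\ell|$. This is clear for leaves, and (6) handles products. Fix an integer $k\ge1$.

An average replaces $X_{g^*}$ by $X_{g^*}+U_\ell$. The function $x\mapsto\mathbb P(|x+U_\ell|<k)$ is a window average of a bell-shaped indicator, so it is bell-shaped. Hence $\psi(x)=\mathbb P(|x+U_\ell|\ge k)$ is nondecreasing in $|x|$, and by induction

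$$
\mathbb P(|X_{g^*}+U_\ell|\ge k)=\mathbb E\psi(X_{g^*})\le\mathbb E\psi(Y_{\ell-1})=\mathbb P(|Y_\ell|\ge k).
$$

For skips, the function $x\mapsto\mathbb P(|Y_j+x|<k)$ is a window sum of the bell-shaped law of $Y_j$, so it is largest at $x=0$. Averaging over $x=Y_\ell-Y_j$ shows that $|Y_\ell|$ dominates $|Y_j|$.

This proves the claim. By symmetry $\mathbb P(X_{g^*}\ge d)\le\mathbb P(Y_L\ge d)$, and we conclude by (5).

*Step 4: arbitrary strides.* We claim that at level $\ell$, for all real $\lambda$,

$$
\mathbb E\cosh(\lambda X_{g^*})\le\prod_{i\le\ell}(2s_i-1)\,e^{\lambda^2J_{i-1}^2r_i^2/2}.
$$

Leaves are clear, and (6) handles products. Adding $U_\ell$ multiplies the left-hand side by $\mathbb E\cosh(\lambda U_\ell)\le e^{\lambda^2J_{\ell-1}^2r_\ell^2/2}$.

It remains to treat restrictions. A bell-shaped function $g^*$ on $\mathbb Z$ satisfies

$$
\sum_xg^*(x)\le(2s-1)g^*(0)+2s\sum_{k\ge1}g^*(sk)\le(2s-1)\sum_{k\in\mathbb Z}g^*(sk).
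$$

Restricting from $J_{i-1}\mathbb Z$ to $J_i\mathbb Z$ thus conditions on an event of probability at least $1/(2s_i-1)$. It multiplies the expectation by at most $2s_i-1$, which proves the claim.

By symmetry, $\mathbb Ee^{\lambda X_{g^*}}\le Me^{\lambda^2\rho^2/2}$ at level $L$. Markov's inequality with $\lambda=d/\rho^2$, followed by (5), finishes the proof. ∎

## C Proof of Theorem 1

Training images have last coordinate zero, so $t(\xi^x,\eta^i,z)_u=x_u\,t(\xi,\eta^i,z)_u$. Substituting in (2),

$$
C_p(\xi^x)=\sum_m\theta_p(m)\,G_m\,x^m,\qquad G_m=\sum_ic_i\sum_{z\in\Omega_L}t(\xi,\eta^i,z)^m.
$$

The series converges absolutely, because $G_m$ is bounded and $\theta_p$ is summable. The factor $G_m$ contains all the dependence on the data, and it does not depend on $p$. Summing over $p$ gives $I_m=\theta(m)G_m$. Therefore $\theta_p(m)G_m=\nu_m(p)I_m$ when $\theta(m)>0$, and the other terms vanish. Taking $x=\mathbf 1$ gives the formula.

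For the inequality, define the tensors

$$
F_m=\sum_ic_i\sum_{z\in\Omega_L}\bigotimes_u(\eta^i_{u+z})^{\otimes m_u}.
$$

Then $G_m$ is the inner product of $F_m$ with the unit tensor $\bigotimes_u\xi_u^{\otimes m_u}$, so $|G_m|\le\|F_m\|$. Since (1) commutes with translations by $\Omega_L$,

$$
\sum_m\theta(m)\|F_m\|^2=\sum_{i,j}c_ic_j\sum_{z,z',p}\Theta_{p+z}\big(t(\eta^i,\eta^j,z'-z)\big)=N\sum_ic_if(\eta^i)=\frac{\|f\|_{\mathcal H}^2}N.
$$

Finally, $\sum_m\theta(m)=N\Theta(\mathbf 1)$, and the Cauchy–Schwarz inequality gives the bound. ∎

## D Proof of Theorem 2

**Lifting to the plane.** Fix a lift of $m$ as in Section 2.3. The series $\Theta_p$ involves only pixels within distance $R$ of $p$, and the projection $\mathbb Z^2\to\Omega$ is injective on such a square. By uniqueness of the lift, each cell with $\theta_p(m)>0$ has exactly one lift within distance $R$ of all the lifted pixels. So $\nu_m$ is the projection of the law obtained by running (1) on $\mathbb Z^2$. Projection does not increase distances, and we work in the plane, with $\mathrm{Box}(m)=[a_1,b_1]\times[a_2,b_2]$.

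**Separating the coordinates.** Consider a family $(F_p)_{p\in J_\ell\mathbb Z^2}$ of power series in $t$ with nonnegative coefficients. Call it *good at level $\ell$* if two conditions hold.

- Its constant term does not depend on $p$.
- For every $m'\ne0$ supported in $\mathrm{Box}(m)$, the coefficient of $t^{m'}$, as a function of $p$, is a countable nonnegative combination of functions $g_1(p_1)g_2(p_2)$ with $g_j\in\mathcal G_\ell[a_j,b_j]$.

The family $F_p=t_p$ is good at level $0$. Nonnegative constants are good, and so are convergent nonnegative combinations of good families.

A pointwise product of two good families is good. Indeed, its coefficient of $t^{m'}$ is a sum over decompositions $m'=m''+m'''$, and both parts are supported in the box. A zero part contributes a constant factor, and two nonzero parts are covered by the product rule. It follows that $\kappa_\ell(\Sigma^\ell)$ and $\kappa'_\ell(\Sigma^\ell)$ are good whenever $\Sigma^\ell$ is.

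The window $\Delta_\ell$ is a Cartesian product, so $\mathrm{Av}_\ell$ maps good families at level $\ell-1$ to good families at level $\ell$. By the skip rule, restriction from an earlier level also preserves goodness. Induction in (1) shows that $\Theta$ is good at level $L$.

Consequently, $\nu_m$ is a mixture of laws of pairs $(X_{g_1},X_{g_2})$ with independent coordinates and nonzero $g_j\in\mathcal G_L[a_j,b_j]$. It suffices to prove the bounds for each component.

**Upper bounds.** For (b), apply Lemma 1 to the four sides of the box. For (a), Lemma 1 gives

$$
\mathbb P\big(\operatorname{dist}(X_{g_j},[a_j,b_j])\ge d\big)\le\mathbb P(|Y_L|\ge d).
$$

By independence, the distance to the box is smaller than $d$ with probability at least $\mathbb P(|Y_L|<d)^2=\mathbb P(|S|<d)$.

**Equality.** Consider a plain unstrided network. At $t=0$, all quantities in (1) are constant in space. By the chain rule and induction, their derivatives in $t_u$ at level $\ell$ are constant multiples of $\mathrm{Av}_\ell\cdots\mathrm{Av}_1\delta_u$. Hence $\nu_{\delta_u}$ is the law of $u+S$. ∎

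**Proof of Corollary 1.** Let $m\ne0$ be supported in $Q$, with $\theta(m)>0$. Lift each proper arc of $Q$ to an interval. Coordinate differences within this interval are at most $n/2$ in absolute value, and those in the lift of $m$ are at most $2R<n/2$. They are congruent modulo $n$, hence equal. Thus $\mathrm{Box}(m)\subset Q$.

By Theorem 1, the left-hand side is at most $\sum_{m\ne0}|I_m|\,\nu_m\{p:\operatorname{dist}(p,Q)\ge d\}$. Bound this probability by $h(d)$ if $\operatorname{supp}m\subset Q$, and by $1$ otherwise. Under the last hypothesis, $I_m=0$ unless $\operatorname{supp}m\subset Q$, and the norm bound of Theorem 1 applies. ∎

**Proof of Corollary 2.** Let $P_m\sim\nu_m$, and let $Z_m$ be a pixel of $\operatorname{supp}m$ drawn with the weights in (3). The difference to be bounded equals $\sum_{m\ne0}I_m\,\mathbb E[\varphi(P_m)-\varphi(Z_m)]$. We have

$$
|P_m-Z_m|\le\operatorname{dist}(P_m,\mathrm{Box}(m))+\operatorname{diam}\operatorname{supp}m.
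$$

By Theorem 2(a), the first term has expectation at most $\mathbb E|S|\le\sqrt2\rho$. ∎

## E Proofs of Proposition 1 and Theorem 3

The network is now plain and unstrided. We compute coefficients in the plane, as in Appendix D. Let $S_k$ be the sum of the first $k$ steps of $S$, and define

$$
Q_k(p)=\sum_z\mathbb P(u+S_k=z)\,\mathbb P(v+S_k=z)\,\mathbb P(z+S_L-S_k=p).
$$

This is the weight of two walks that start at $u$ and $v$, merge at layer $k$, and end at $p$.

**A second-derivative formula.** Introduce a parameter $\lambda$ by setting $\Sigma^\ell=\lambda\,\mathrm{Av}_\ell K^{\ell-1}$ and $K^\ell=\kappa_\ell(\Sigma^\ell)$. Comparing with (1) shows, by induction, that at $\lambda=1$

$$
\partial_\lambda\Sigma^\ell=T^\ell,\qquad\partial_\lambda(\lambda K^\ell)=\Theta^\ell .
$$

Take $t=c\mathbf 1$ with $0\le c<1$ and $\lambda$ near $1$. Each $\Sigma^\ell$ is then a constant in $[0,1)$, so all the functions involved are smooth. The chain rule gives

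$$
\begin{aligned}
\partial_u\Sigma_p^\ell&=\lambda^\ell\,\mathbb P(u+S_\ell=p)\prod_{j<\ell}\kappa_j'(\Sigma^j),\\
\partial_u\partial_vK^\ell&=\kappa_\ell''(\Sigma^\ell)\,\partial_u\Sigma^\ell\,\partial_v\Sigma^\ell+\lambda\,\kappa_\ell'(\Sigma^\ell)\,\mathrm{Av}_\ell\,\partial_u\partial_vK^{\ell-1}.
\end{aligned}
$$

Solving this recursion and differentiating in $\lambda$, we obtain

$$
\partial_u\partial_v\Theta_p(c\mathbf 1)=\sum_{k=1}^L\gamma_k(c)\,Q_k(p),\qquad\gamma_k(c)=\partial_\lambda\Gamma_k\big|_{\lambda=1},\tag{7}
$$

where

$$
\Gamma_k=\lambda^{L+k+1}\,\kappa_k''(\Sigma^k)\prod_{\ell<k}\kappa_\ell'(\Sigma^\ell)^2\prod_{\ell>k}\kappa_\ell'(\Sigma^\ell).
$$

Each factor is nonnegative and nondecreasing in $\lambda$, so $\gamma_k(c)\ge0$.

**Proof of Proposition 1.** By (7) with $c=0$, the law $\nu_{\delta_u+\delta_v}$ is a mixture of the nonzero $Q_k$, normalized. Fix such a $k$. Let $\zeta_\ell,\zeta'_\ell$ be independent and uniform on $\Delta_\ell$, and condition on $\sum_{\ell\le k}(\zeta_\ell-\zeta'_\ell)=v-u$. The normalized $Q_k$ is then the law of

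$$
P=\frac{u+v}2+\sum_{\ell\le k}\frac{\zeta_\ell+\zeta'_\ell}2+\sum_{\ell>k}\zeta_\ell .
$$

For $\ell\le k$, the map $(\zeta_\ell,\zeta'_\ell)\mapsto(-\zeta'_\ell,-\zeta_\ell)$ preserves the conditional law and flips the sign of the $\ell$-th summand only. For $\ell>k$, the map $\zeta_\ell\mapsto-\zeta_\ell$ does the same. We may therefore multiply the summands by independent uniform signs without changing the law.

Each coordinate of the $\ell$-th summand is at most $r_\ell$ in absolute value. Hoeffding's inequality for the signs, applied to both coordinates, gives the result. ∎

**Proof of Theorem 3.**

*Solving the training.* The kernel between $\eta^\varepsilon$ and $\eta^{\varepsilon'}$ depends only on $(\varepsilon_1\varepsilon'_1,\varepsilon_2\varepsilon'_2)$. The label vector is therefore an eigenvector of the Gram matrix. If the coefficients in (2) are $c_\varepsilon=\alpha\,\varepsilon_1\varepsilon_2$, all four margins are equal, and a logistic step preserves this form and increases $\alpha$. We start at $\alpha=0$, so $\alpha>0$ after training.

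Let $\xi$ be a test image with signs $\varepsilon$. Then $t(\xi,\eta^{\varepsilon'},z)=0$ for $z\ne0$, and these terms cancel in (2) because $\sum_{\varepsilon'}c_{\varepsilon'}=0$. For $z=0$, the overlap is $\varepsilon_1\varepsilon'_1\delta_u+\varepsilon_2\varepsilon'_2\delta_v$. Summing over $\varepsilon'$ gives

$$
C_p(\xi)=4\alpha\,\varepsilon_1\varepsilon_2\,H_p,\qquad H_p=\sum_{i,j\text{ odd}}\theta_p(i\delta_u+j\delta_v).
$$

For ReLU, $\kappa(0)=1/\pi$ and

$$
\kappa'(y)=1-\frac{\arccos y}\pi,\qquad\kappa''(y)=\frac1{\pi\sqrt{1-y^2}}.
$$

Hence $\gamma_L(0)>0$. Also $Q_L\ne0$, since $|u-v|\le2L$. So $\sum_pH_p>0$, the prediction is correct, and $\mathrm{GC}_p=4\alpha H_p$.

The overlaps do not involve the test background, even after fading. The score therefore does not depend on it, and its pixels have Shapley value zero.

*Reduction to the pair interaction.* We will show that

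$$
\theta_p(\delta_u+\delta_v)\le H_p\le153\,\theta_p(\delta_u+\delta_v).\tag{8}
$$

The theorem then follows from Proposition 1, since $\rho^2=L$ and $4\cdot153=612$. The lower bound in (8) is immediate.

For the upper bound, note that $\Theta_p$ is a power series with nonnegative coefficients in the first-layer averages $(\mathrm{Av}_1t)_q$. So is $\partial_u\partial_v\Theta_p$. At $t=\delta_u+\delta_v$ these averages lie in $[0,2/9]$, and $2/9<1/\pi$. Therefore

$$
H_p\le\partial_u\partial_v\Theta_p(\delta_u+\delta_v)\le\partial_u\partial_v\Theta_p(\mathbf 1/\pi).
$$

By (7), it suffices to prove that $\gamma_k(1/\pi)\le153\,\gamma_k(0)$ for every $k$.

*A comparison that is uniform in depth.* Let $y_\ell$ and $\tau_\ell$ be the values of $\Sigma^\ell$ and $T^\ell$ at $t=0$. They satisfy

$$
y_1=\tau_1=0,\qquad y_{\ell+1}=\kappa(y_\ell),\qquad\tau_{\ell+1}=y_{\ell+1}+\kappa'(y_\ell)\tau_\ell .
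$$

Since $y_2=\tau_2=1/\pi$, the values at $t=\mathbf 1/\pi$ are $y_{\ell+1}$ and $\tau_{\ell+1}$. Logarithmic differentiation gives $\gamma_k(0)=\Gamma_kE_k$ at $\lambda=1$, where

$$
E_k=L+k+1+\chi_k+2\sum_{\ell<k}\phi_\ell+\sum_{k<\ell\le L}\phi_\ell,\qquad\phi_\ell=\frac{\tau_\ell\,\kappa''(y_\ell)}{\kappa'(y_\ell)},\quad\chi_\ell=\frac{\tau_\ell\,y_\ell}{1-y_\ell^2}.
$$

The same formula gives $\gamma_k(1/\pi)$ after shifting the indices of $y$ and $\tau$ by one. We bound the effect of this shift on each factor.

On $[0,1]$ we have $1/2\le\kappa'\le1$, and $\kappa(1)=1$. Hence $y_\ell$ is nondecreasing and $1-y_{\ell+1}^2\ge(1-y_\ell^2)/2$. In particular $\kappa''(y_{\ell+1})\le\sqrt2\,\kappa''(y_\ell)$. The ratios $\kappa'(y_{\ell+1})/\kappa'(y_\ell)$ are at least $1$, and their product telescopes to at most $2$. The shift thus multiplies $\Gamma_k$ by at most $4\sqrt2$.

For $\ell\ge2$ we have $\tau_\ell\ge y_\ell\ge1/\pi$. So $\tau_{\ell+1}\le1+\tau_\ell\le(1+\pi)\tau_\ell$ and $y_{\ell+1}\le\pi y_\ell$. It follows that

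$$
\phi_{\ell+1}\le\sqrt2(1+\pi)\,\phi_\ell\le27\phi_\ell,\qquad\chi_{\ell+1}\le2\pi(1+\pi)\,\chi_\ell\le27\chi_\ell .
$$

The term of index $1$ becomes $2\phi_2$ or $\chi_2$. Since $\phi_2\le2\sqrt2/\pi^2$ and $\chi_2\le2/\pi^2$, it is smaller than $L+k+1$. The shift therefore multiplies $E_k$ by at most $27$.

As $4\sqrt2\cdot27<153$, this proves (8) and the theorem. ∎
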